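\documentclass{amsart}
\usepackage[english]{babel}
\usepackage{bbm}
\usepackage{amssymb, amsfonts, amsmath, mathtools}
\usepackage{enumerate}

\def\N{\ensuremath{\mathbb{N}}}
\def\R{\ensuremath{\mathbb{R}}}
\def\P{\ensuremath{\mathbb{P}}}
\def\E{\ensuremath{\mathbb{E}}}
\def\diff{\ensuremath{\mathop{}\mathopen{}\mathrm{d}}}
\newcommand{\ind}[1]{\ensuremath{\mathbbm{1}_{\left\{ #1 \right\}}}}
\newcommand{\tmix}{t_{\mathrm{mix}}}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\title[A square-root law for trunk reservation]{A square-root law for trunk reservation \\ in networks of data centers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
We study a fixed finite network of data centers, each with a number of servers of order $\nu$, with Poisson arrivals and exponential service times. A blocked request may be forwarded once, according to an arbitrary routing matrix. It is accepted if more than $a$ servers are idle at its destination, where it is served at most as fast as local requests. We determine how large $a$ must be to prevent metastability. Let $T$ be the worst mixing time over a compact range of loads around the critical one, and let $R$ be the spectral radius of the routing matrix weighted by the slowdown factors. If $R<1$, then $T$ is of order $\log\nu$ for every $a$. If $R=1$, then $T=O(\nu\log^2\nu)$. If $R>1$, then $\log T$ is of order $\nu/(a+1)^2+\log\log\nu$, uniformly in $a$. In this last case no fixed threshold removes metastability, and a threshold of order $\sqrt{\nu}$ does. Moreover, if $R>1$ and $a+1$ is below a small multiple of $\sqrt\nu$, there is a subcritical load at which the network loses a fraction of order $1/(a+1)$ of its requests, while isolated data centers would lose a fraction exponentially small in $\nu/(a+1)^2$. Two data centers which systematically offload to each other have $R>1$ as soon as forwarding causes any slowdown.
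\end{abstract}

\maketitle
\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

In fog computing, requests are served by data centers (DCs) of moderate size, and a DC with no idle server can pass a request to a neighbor. This has a price. The forwarded request is served far from its user and its data, so that it may hold a server longer than a local request. It may then cause the blocking of local requests, which are forwarded in their turn. The usual protection is \emph{trunk reservation}: a DC accepts a forwarded request only if more than $a$ of its servers are idle.

Guillemin and Thompson \cite{GT} analyzed this policy for two large DCs, with forwarding in one direction and with service rates depending only on the serving DC. They obtained the blocking probabilities from a random walk in the quarter plane, and they regarded the two-way policy as a direct extension. Offloading without reservation was studied in \cite{FGRT}, including rings in which at most two neighboring DCs are congested. In this paper we allow any number of DCs, any forwarding graph and a slowdown of forwarded requests. We ask when cooperation can trap the network in a congested regime, and how many servers must be reserved to prevent it.

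Bistability caused by rerouting is well known in telephone networks, and so is the use of trunk reservation against it; see Gibbens, Hunt and Kelly \cite{GHK} and the survey \cite{ZZ}. The rigorous results closest to ours concern symmetric networks whose number of nodes tends to infinity. Martirosyan and Robert \cite{MR} show that the mean-field limit of a network with slower service for rerouted jobs, and no reservation, can have several equilibria. Olesker-Taylor \cite{OT} proves exponentially slow mixing for a mean-field approximation of dynamic alternative routing. He also proves that, at each fixed non-critical load, a threshold independent of the capacity restores fast mixing. For two pools with waiting rooms and inefficient sharing, Perry and Whitt \cite{PW} exhibit congestion collapse under a threshold control. Marbukh \cite{Marbukh} proposed a Perron--Frobenius eigenvalue as a measure of the risk of cascading overload in clouds. Finally, a reservation of the order of the square root of the capacity appears in the work of Reiman \cite{Reiman} for another reason, namely revenue maximization on a single critically loaded link. To our knowledge, the reservation needed to exclude metastability at all loads simultaneously has not been determined before.

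We determine it for a fixed Markovian network with capacities of order $\nu$. Let $p_{ij}$ be the probability that a request blocked at DC $i$ is forwarded to DC $j$. Let $\mu_j$ and $\mu'_j\le\mu_j$ be the service rates of local and forwarded requests at DC $j$, and let $R$ be the spectral radius of the matrix $(\mu_ip_{ij}/\mu'_i)$. Let $T(\nu,a)$ be the largest mixing time over a fixed compact range of loads around the critical one. Theorem~\ref{thm1} shows that, for large $\nu$ and uniformly in $a$, $T(\nu,a)$ is of order $\log\nu$ if $R<1$, is $O(\nu\log^2\nu)$ if $R=1$, and satisfies
$$
\log T(\nu,a)\asymp \frac{\nu}{(a+1)^2}+\log\log\nu\qquad\text{if } R>1.
$$
Theorem~\ref{thm2} describes the effect on losses. When $R>1$ and $\nu/(a+1)^2$ is large, there is a load, below capacity by a fraction of order $1/(a+1)$, at which the congested regime is the true equilibrium. An initially empty network then blocks nothing for an exponentially long time, but eventually loses a fraction of order $1/(a+1)$ of its requests.

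The invariant distribution of the underlying random walk is not available in dimension three or more, and we do not use it. For the upper bound, we couple two copies of the network while steering one of them. Trunk reservation keeps the relative entropy of the steering of order $1+\nu/(a+1)^2$. This follows the general idea of coupling by change of measure \cite{ATW,Hairer}. For the lower bound, the difficulty is to show that the threshold rejects few forwarded requests near the critical load. We do so with a subharmonic function adapted from the work of Reiman and Williams \cite{RW} on reflected Brownian motions.

The paper has four more sections. Section~\ref{model} presents the model and a monotonicity property. Section~\ref{upper} contains the upper bounds on the mixing time. In Section~\ref{lower} we construct the congested regime and prove the two theorems. Section~\ref{examples} applies them to some fog architectures.

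\section{Model description}\label{model}

\subsection{Notation}

There are $d\ge2$ DCs. DC $j$ has $C_j$ servers and receives local requests according to a Poisson process with rate $\Lambda_j$. A local request which finds an idle server holds it for an exponential time with rate $\mu_j$. A request blocked at DC $i$ is forwarded to DC $j$ with probability $p_{ij}$, where $P=(p_{ij})$ is a substochastic matrix with zero diagonal. It is accepted if DC $j$ has more than $a\in\N$ idle servers, and is then served at rate $\mu'_j\in(0,\mu_j]$. All other requests are lost. The model of \cite{GT} is the case $d=2$, $p_{12}=1$, $p_{21}=0$, $\mu'=\mu$.

Let $X_j$ and $Y_j$ be the numbers of local and forwarded requests in service at DC $j$. Let $N_j=X_j+Y_j$, and let $m_j=C_j-N_j$ be the number of idle servers. Set
$$
b_j=\Lambda_j\ind{m_j=0},\qquad f_j=\ind{m_j>a}\sum_i p_{ij}b_i .
$$
The state $x=(X,Y)$ is a Markov chain on $\{N_j\le C_j,\ 1\le j\le d\}$, in which a jump $e$ has rate
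$$
r_e(x)=\begin{dcases}
\Lambda_j-b_j&\text{if $e$ increases $X_j$ by one,}\\
f_j&\text{if $e$ increases $Y_j$ by one,}\\
\mu_jX_j&\text{if $e$ decreases $X_j$ by one,}\\
\mu'_jY_j&\text{if $e$ decreases $Y_j$ by one.}
\end{dcases}
$$
We denote by $\Omega$ its generator and by $(\Pi_t)$ its semigroup. The empty state is accessible from everywhere, so there is a unique invariant distribution $\pi$. The mixing time is
$$
\tmix=\inf\{t\ge0:\ \max_x\|\Pi_t(x,\cdot)-\pi\|_{TV}\le1/4\}.
$$

We write $\sigma_j=\mu_j-\mu'_j$, $\mu_*=\min_j\mu'_j$ and $\eta_j=\mu_jC_j-\Lambda_j$. The departure rate at DC $j$ is $D_j=\mu_jX_j+\mu'_jY_j$, and we set
$$
z_j=D_j-\Lambda_j=\eta_j-\mu_jm_j-\sigma_jY_j .
$$
Then
\begin{equation}\label{drifts}
\Omega X_j=\Lambda_j-b_j-\mu_jX_j,\qquad \Omega Y_j=f_j-\mu'_jY_j,\qquad \Omega m_j=z_j+b_j-f_j .
\end{equation}
The stationary loss rate is therefore
\begin{equation}\label{loss}
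\Gamma=\sum_j\E_\pi(b_j-f_j)=-\sum_j\E_\pi(z_j).
\end{equation}
We denote by $\Gamma_0$ the loss rate of the isolated DCs, that is, for $P=0$. Finally, $R$ is the spectral radius of the matrix
$$
M=\left(\frac{\mu_i}{\mu'_i}\,p_{ij}\right).
$$

\subsection{Rescaled system}

The parameters $d$, $P$, $\mu$, $\mu'$ are fixed. We take $C_j=\lceil\nu c_j\rceil$ with fixed $c_j>0$, and $\Lambda_j=\nu\lambda_j$ with $\lambda_j\in[\lambda_-,\lambda_+]$. Here $\lambda_\pm$ are fixed and satisfy $0<\lambda_-<\mu_jc_j<\lambda_+$ for all $j$. The threshold $a$ is arbitrary and may depend on $\nu$. We define
$$
T(\nu,a)=\sup\left\{\tmix:\ \lambda\in[\lambda_-,\lambda_+]^d\right\}.
$$

The letters $K$ and $\kappa$ denote positive constants which depend only on the fixed parameters, and not on $\nu$, $a$ or $\lambda$. They may change from line to line unless they carry an index. Throughout, $\nu$ is larger than such a constant, and $|\cdot|$ is the $\ell^1$ norm.

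The total jump rate is at most $K\nu$. Hence, if the jumps of a function $F$ of the state are bounded by a constant, Taylor's formula gives
\begin{equation}\label{taylor}
\Omega (F^+)^2\le 2F^+\,\Omega F+K\nu .
\end{equation}

\begin{lemma}\label{idle}
If $\eta_j\ge0$, then $\E_\pi\big(((m_j-\eta_j/\mu_j)^+)^2\big)\le K\nu$.
\end{lemma}

\begin{proof}
Let $F=m_j-\eta_j/\mu_j$. When $F>0$ we have $b_j=0$, so that $\Omega F\le-\mu_jF$. It remains to integrate \eqref{taylor} with respect to $\pi$.
\end{proof}

\subsection{Monotonicity}

For two states $\bar x$ and $x$, set
$$
n_j=\bar N_j-N_j,\qquad s_j=X_j-\bar X_j .
$$
We write $\bar x\succeq x$ if all the $n_j$ and $s_j$ are nonnegative. In that case $\bar Y_j-Y_j=n_j+s_j\ge0$. The state $x^\top$ defined by $X=0$ and $Y=C$ is above all the others. Related orders are used for loss systems in \cite{JL,MR}.

\begin{lemma}\label{mono}
Let $(\bar x(t))$ and $(x(t))$ be networks with routing matrices $P$ and $Q\le P$, and otherwise the same parameters. If $\bar x(0)\succeq x(0)$, they can be coupled so that $\bar x(t)\succeq x(t)$ for all $t$. If $Q=P$, the generator $\hat\Omega$ of the pair satisfies
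\begin{equation}\label{coupled}
\hat\Omega s_j=\beta_j-\mu_js_j,\qquad
\hat\Omega n_j\le\sigma_js_j-\mu'_jn_j-\beta_j+\sum_ip_{ij}\beta_i,
\end{equation}
where $\beta_j=\Lambda_j\ind{\bar m_j=0<m_j}$, and arrivals never increase $|n|$.
\end{lemma}

\begin{proof}
Departures from DC $j$ are coupled as follows.
\begin{center}
\begin{tabular}{cccc}
rate & leaves $\bar x$ & leaves $x$ & change of $(n_j,s_j)$\\ \hline
$\mu_j\bar X_j$ & local & local & $(0,0)$\\
$\mu'_jY_j$ & forwarded & forwarded & $(0,0)$\\
$\mu'_js_j$ & forwarded & local & $(0,-1)$\\
$\sigma_js_j$ & none & local & $(1,-1)$\\
$\mu'_jn_j$ & forwarded & none & $(-1,0)$
\end{tabular}
\end{center}
The marginal rates are correct and the order is preserved.

The two networks use the same arrivals and the same choices of destination. In the lower one, a request forwarded from $i$ to $j$ is discarded with probability $1-q_{ij}/p_{ij}$. Consider an arrival at DC $i$.

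If $\bar m_i>0$, both networks accept it. If $\bar m_i=0<m_i$, then $n_i>0$ and $(n_i,s_i)$ changes by $(-1,1)$; the upper network forwards the request, which may increase one $n_j$. If $\bar m_i=m_i=0$ and the destination is $j$, only $n_j$ can change. It decreases only if $\bar m_j\le a<m_j$, which implies $n_j>0$. It cannot increase when $Q=P$, because $\bar m_j\le m_j$. All the assertions follow.
\end{proof}

\section{Analysis of the convergence to equilibrium}\label{upper}

\subsection{Change of measure}

The next lemma allows us to modify the jump rates in order to couple.

\begin{lemma}\label{entropy}
Let $t>0$, $H\ge0$, and let $\zeta$ be a distribution on the state space. Assume that for each state $x$ there is a jump process $(\tilde x(u))$ started at $x$, with bounded intensities $\tilde r_e(u)$ in some filtration, such that the law of $\tilde x(t)$ is within total variation distance $1/4$ of $\zeta$ and
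$$
\E\int_0^t\sum_e\frac{(\tilde r_e(u)-r_e(\tilde x(u)))^2}{r_e(\tilde x(u))}\diff u\le H,
$$
with $0/0=0$. Then $\tmix\le Kte^{4H}$.
\end{lemma}

\begin{proof}
Let $g$ be a positive function and $g_u=\Pi_{t-u}g$. The drift of $\log g_u(\tilde x(u))$ is $\sum_e(\tilde r_e\log\rho_e-r_e(\rho_e-1))$, where $\rho_e=g_u(\tilde x+e)/g_u(\tilde x)$. Each term is at most
$$
\tilde r_e\log(\tilde r_e/r_e)-\tilde r_e+r_e\le(\tilde r_e-r_e)^2/r_e .
$$
Hence $\E\log g(\tilde x(t))\le\log\Pi_tg(x)+H$.

Let $p=e^{-4H}/16$ and let $E$ be a set with $\zeta(E)\ge1/2$. Take $g=1$ on $E$ and $g=p$ elsewhere. Since $\P(\tilde x(t)\in E)\ge1/4$, we get
$$
\log\big(\Pi_t(x,E)+p\big)\ge\tfrac34\log p-H=\log(2p).
$$
Thus $\Pi_t(x,E)\ge p$ for all $x$. Every set or its complement has $\zeta$-measure at least $1/2$, so $\|\Pi_t(x,\cdot)-\Pi_t(x',\cdot)\|_{TV}\le1-p$ for all $x,x'$. The maximum of this distance over $x,x'$ is submultiplicative in $t$, and the result follows.
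\end{proof}

\subsection{The case $R\le1$}

\begin{proposition}\label{subcrit}
If $R<1$, then $T(\nu,a)\le K\log\nu$. If $R=1$, then $T(\nu,a)\le K\nu\log^2\nu$.
\end{proposition}

\begin{proof}
Suppose first that $Mu\le(1-\varepsilon)u$ for some $\varepsilon\in(0,1)$ and some vector $u$ with entries at least $1$. Set $v_j=u_j-(1-\varepsilon)u_j\mu'_j/\mu_j$. Then
$$
\varepsilon u_j\le v_j\le u_j,\qquad v_j+(Pu)_j\le u_j,\qquad \sigma_ju_j-\mu_jv_j=-\varepsilon\mu'_ju_j .
$$
By \eqref{coupled}, the function $V=\sum_j(u_jn_j+v_js_j)$ satisfies $\hat\Omega V\le-\varepsilon\mu_*V$. It is at least $\varepsilon$ when the two states differ. Hence, for every $x$,
\begin{equation}\label{contract}
\|\Pi_t(x,\cdot)-\Pi_t(x^\top,\cdot)\|_{TV}\le K\varepsilon^{-1}|u|\,\nu\, e^{-\varepsilon\mu_*t},
\end{equation}
where $K$ does not depend on the routing matrix.

If $R<1$, we fix $\varepsilon<1-R$ and take $u=\sum_{k\ge0}(1-\varepsilon)^{-k}M^k\mathbf 1$. This proves the first assertion.

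If $R=1$, let $\varepsilon=1/(\nu\log\nu)$ and $u=\sum_{k\ge0}(1-\varepsilon)^kM^k\mathbf 1$. The entries of $M^k$ are $O((1+k)^{d-1})$, so $|u|\le K\varepsilon^{-d}$. Moreover $(1-\varepsilon)^2Mu\le(1-\varepsilon)u$. Thus \eqref{contract} holds for the network with routing matrix $(1-\varepsilon)^2P$, and its right-hand side is at most $1/4$ at some time $t\le K\nu\log^2\nu$. We apply Lemma~\ref{entropy} with this network as $(\tilde x(u))$. Only the rates $f_j$ are modified, by the factor $(1-\varepsilon)^2$, so we may take $H=K\varepsilon^2\nu t\le K$.
\end{proof}

\subsection{Effect of the reservation}

In this subsection $R$ is arbitrary. Set
$$
h=\min(a+1,\lceil\sqrt\nu\,\rceil),\qquad L=\nu/h,\qquad X_j^*=\min(\Lambda_j/\mu_j,C_j).
$$
Note that $h\le4L$, $\nu\le4L^2$, $L^2/\nu\le1+\nu/(a+1)^2$ and $X_j^*\ge\kappa\nu$. We first show that forwarded requests displace only $O(L)$ local ones.

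\begin{lemma}\label{protect}
For every initial state and all $t\ge0$,
$$
\E\big((X_j(t)-X_j^*)^2\big)\le K\big(\nu^2e^{-\mu_*t}+L^2\big).
$$
\end{lemma}

\begin{proof}
We drop the index $j$. If $X>X^*$, then $X^*=\Lambda/\mu$ and $\Omega X\le-\mu(X-X^*)$. By \eqref{taylor} and Gronwall's lemma, the bound holds for $(X-X^*)^+$.

For the negative part, define
$$
\chi(m)=\frac{(h-m)^+}{h},\qquad G(m)=\sum_{k\ge m}\chi(k)\in[0,h].
$$
We have
$$
\Omega G(m)=-D\chi(m)+(\Lambda\ind{m>0}+f)\chi(m-1).
$$
Now $|\chi(m-1)-\chi(m)|\le1/h$ and $\chi(0)=1$. Also, $f\neq0$ only if $m\ge a+1\ge h$, and then $\chi(m-1)\le1/h$. Therefore $\Omega G(m)=-z\chi(m)-b+O(L)$. The blocking term $b$ cancels in the drift of $W=X^*-X+G(m)$:
$$
\Omega W=(1-\chi(m))(\mu X-\Lambda)-\chi(m)\mu'Y+O(L).
$$
We have $\mu X-\Lambda\le-\mu(X^*-X)$. When $\chi(m)>0$, we also have $Y\ge C-X-h\ge X^*-X-h$. It follows that $\Omega W\le-\mu'W+KL$ whenever $W>0$. By \eqref{taylor}, $\Omega(W^+)^2\le-\mu'(W^+)^2+KL^2$. We conclude with Gronwall's lemma, since $(X^*-X)^+\le W^+$.
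\end{proof}

\begin{proposition}\label{general}
For every value of $R$, we have $T(\nu,a)\le Ke^{K\nu/(a+1)^2}\log\nu$.
\end{proposition}

\begin{proof}
We construct an ordered pair $\bar x(t)\succeq x(t)$ started at $(x^\top,x)$. The upper process has the original dynamics, and the lower one is modified. Put $U_j=(X_j-X_j^*)^+$ and $\bar U_j=(X_j^*-\bar X_j)^+$, so that $s_j\le U_j+\bar U_j$.

\emph{First period.} We use the coupling of Lemma~\ref{mono}. By \eqref{coupled}, $\hat\Omega|n|\le-\mu_*|n|+K|s|$. Lemma~\ref{protect} gives $\E|s(t)|\le K(\nu e^{-\kappa t}+L)$, and hence a bound of the same form for $\E|n(t)|$. There are thus a constant $A$ and a time $t_0\le K\log\nu$ such that
$$
\E|n(t_0)|\le AL/8,\qquad \E(U_j(t_0)^2)\le KL^2,\qquad \sup_{t\ge t_0}\E(\bar U_j(t)^2)\le KL^2 .
$$

\emph{Second period.} On $[t_0,t_0+1]$ we make two changes at each DC $j$.
\begin{enumerate}[(a)]
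\item The transition with rate $\sigma_js_j$ is suppressed.
\item While $n_j>0$, the lower network receives additional local requests at rate $AL$.
\end{enumerate}
The additional requests are accepted, since $m_j\ge n_j$, and they change $(n_j,s_j)$ by $(-1,1)$. The order is preserved and the upper process is unaffected. Now $|n|$ never increases, and it decreases at rate at least $AL$ while it is positive. The event $\mathcal E=\{n(t_0+1)=0\}$ therefore satisfies $AL\,\P(\mathcal E^c)\le\E|n(t_0)|$, so that $\P(\mathcal E)\ge7/8$.

When $U_j>0$, the drift of $X_j$ is at most
$$
-\mu_jU_j+AL+\sigma_js_j\le-\mu'_jU_j+AL+\sigma_j\bar U_j .
$$
The drift of $U_j^2$ is then at most $K(L^2+\bar U_j^2)$. Consequently $\E(s_j(t)^2)\le KL^2$ throughout this period.

\emph{Third period.} After time $t_0+1$, we keep change (a) on $\mathcal E$, and we return to the original coupling on $\mathcal E^c$. On $\mathcal E$, $n$ stays at $0$, so $\beta_j=0$ and $s_j$ is a pure death process with individual rate $\mu'_j$. Thus
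\begin{equation}\label{decay}
\E\big(s_j(t)^2\mathbbm 1_{\mathcal E}\big)\le KL^2e^{-\mu_*(t-t_0-1)} .
\end{equation}
At some deterministic time $t_1\le K\log\nu$, the two processes coincide with probability at least $3/4$.

\emph{Cost of the changes.} We apply Lemma~\ref{entropy} to the lower process, with $\zeta=\Pi_{t_1}(x^\top,\cdot)$. Change (b) contributes at most $\sum_j(AL)^2/\Lambda_j\le KL^2/\nu$ to $H$. While it is active, change (a) contributes at rate $\sum_j(\sigma_js_j)^2/(\mu_jX_j)$. If $X_j\ge X_j^*/2$, then $s_j^2/X_j\le Ks_j^2/\nu$. Otherwise $\bar U_j\ge X_j^*/2$, and $s_j^2/X_j\le s_j\le Ks_j\bar U_j/\nu$. The rate is thus at most $K\sum_js_j(s_j+\bar U_j)/\nu$. By the Cauchy--Schwarz inequality and \eqref{decay}, its expected integral is at most $KL^2/\nu$. Hence we may take $H=K(1+\nu/(a+1)^2)$, which completes the proof.
\end{proof}

\section{The congested regime}\label{lower}

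\subsection{Exit times}

For a set of states $\mathcal A$, let $\tau_{\mathcal A}$ be the exit time from $\mathcal A$.

\begin{lemma}\label{barrier}
Let $A\ge1$ and $\sqrt\nu\le B\le A\nu$. Let $F$ be a function with jumps bounded by $A$, such that $\Omega F\ge B/A$ on $\mathcal A\cap\{0<F<B\}$. From any state with $F\ge B$, the probability that $F$ reaches $(-\infty,0]$ by time $t\wedge\tau_{\mathcal A}$ is at most $Kte^{-\kappa B^2/\nu}$. Here $K$ and $\kappa$ also depend on $A$.
\end{lemma}

\begin{proof}
Let $\xi=cB/\nu$, where $c>0$ is small enough for $\xi A\le1/2$. Put $\rho=\xi(B-F)^+$. On $\mathcal A\cap\{F>0\}$, Taylor's formula and the inequality $\cosh(\rho+1/2)\le2(1+\sinh\rho)$ give
$$
\Omega\cosh\rho\le-\frac{\xi B}{A}\sinh\rho+K\nu\xi^2(1+\sinh\rho).
$$
Since $\nu\xi^2=c\,\xi B$, the right-hand side is at most $K\xi B$ if $c$ is small. By Dynkin's formula, the probability in question is at most $Kt\xi B/(\cosh(\xi B)-1)$. The result follows because $\xi B=cB^2/\nu\ge c$.
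\end{proof}

\begin{corollary}\label{low}
Assume that $\eta_j\ge2\mu_j\sqrt\nu$ for all $j$, and that initially $Y=0$ and $m_j\ge\eta_j/(2\mu_j)$ for all $j$. The probability that some DC becomes full by time $t$ is at most $Kt\exp(-\kappa\min_j\eta_j^2/\nu)$. Moreover, $T(\nu,a)\ge\kappa\log\nu$ for all $a$ and $R$.
\end{corollary}

\begin{proof}
Until some DC is full, $Y=0$ and $\Omega m_j=\eta_j-\mu_jm_j$. For the first assertion, apply Lemma~\ref{barrier} with $F=m_j$ and $B=\eta_j/(2\mu_j)$.

For the second, take $\lambda_j=\lambda_-$ for all $j$, so that $\eta_j\ge\kappa\nu$, and take $t=(\log\nu)/(4\mu_1)$. Start either from the empty state, or from $Y=0$ and $X_j=\lfloor(C_j+\Lambda_j/\mu_j)/2\rfloor$. In both cases, with probability tending to $1$, $X_1$ coincides with an $M/M/\infty$ queue up to time $t$. At time $t$, the means of these two queues differ by at least $\kappa\nu^{3/4}$, and their variances are $O(\nu)$. The distance between the two laws thus tends to $1$, and $\tmix\ge t$.
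\end{proof}

\subsection{Function $\Phi$}

From now on and up to Proposition~\ref{congested}, we assume that $R>1$ and that $\eta_j=\eta\ge1$ for all $j$.

Fix $\theta\in(0,1)$ with $\theta^2R>1$. The spectral radius of the matrix
$$
\left(\theta^2\frac{\mu_i+\gamma}{\mu'_i+\gamma}\,p_{ij}\right)
$$
is continuous in $\gamma$. It exceeds $1$ at $\gamma=0$, and its limit as $\gamma\to\infty$ is at most $\theta^2$. Choose $\gamma>0$ for which it equals $1$. Let $u$ be a corresponding nonnegative eigenvector and $I$ its support. For $i,j\in I$, set
$$
w_j=\frac{\mu'_j+\gamma}{\mu_j+\gamma}\,u_j>0,\qquad v_j=u_j-w_j=\frac{\sigma_ju_j}{\mu_j+\gamma},\qquad q_{ij}=\theta p_{ij},
$$
and put $q_{ij}=0$ outside $I\times I$. For $i\in I$ we then have
$$
\sum_jq_{ij}u_j=w_i/\theta,\qquad \sum_jq_{ij}\le\theta,\qquad \sigma_iw_i-\mu'_iv_i=\gamma v_i .
$$

We study the network with routing matrix $Q=(q_{ij})$, which is dominated by the original one according to Lemma~\ref{mono}. The symbols $\Omega$ and $f_j$ now refer to this network, and all vectors and sums are restricted to $I$. Define
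$$
\Phi=v\cdot Y-w\cdot m,\qquad Z=v\cdot Y+|m|,\qquad \alpha_j=\mu_jc_j .
$$
Equation~\eqref{drifts} yields
$$
\Omega\Phi=\gamma\, v\cdot Y+\sum_j\mu_jw_jm_j-\eta|w|+u\cdot f-w\cdot b .
$$
Let $c_0=(1/\theta-1)\min_iw_i$. There are constants $\kappa_0$ and $K_0$ such that
\begin{equation}\label{driftPhi}
\Omega\Phi\ge\kappa_0Z-K_0\eta+\sum_ib_i\Big(c_0-\sum_{j\ne i}u_j\ind{m_j\le a}\Big)
\end{equation}
and, since $\sigma_j\le Kv_j$,
\begin{equation}\label{rates}
\sum_j\big(|D_j-\nu\alpha_j|+|\Lambda_j-\nu\alpha_j|\big)\le K_0(Z+\eta).
\end{equation}
Inequality~\eqref{driftPhi} says that congestion sustains itself, except for the terms $b_i\ind{m_j\le a}$. These come from the requests rejected by trunk reservation, and we compensate them with a corrector.

\subsection{Function $\Psi$}

Let $\Delta=\sum_j\alpha_j\partial_j^2$. The following construction adapts \cite{RW}, where potentials integrated along a ray are used to show that a reflected Brownian motion is not pushed at the edges of the orthant.

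\begin{lemma}\label{corrector}
For every $\varepsilon>0$, there is a smooth function $\Psi$ on $\{y\in\R^I: y_j\ge-\alpha_j/2\}$, with $\Psi(0)=0$ and with bounded derivatives of orders $1$ to $3$, which has the following properties for $y\in\R_+^I$.
\begin{enumerate}[(i)]
\item $\Delta\Psi\ge0$ and $\|\nabla\Psi\|_\infty\le\varepsilon+K_\varepsilon\Delta\Psi$, for some constant $K_\varepsilon$.
\item If $y_i=0$ and $(q_j)_{j\neq i}$ are nonnegative numbers with sum at most $\theta$, then
$$
\partial_i\Psi-\sum_{j\ne i}q_j\partial_j\Psi\ge\sum_{j\ne i}u_j\ind{y_j\le1}-\varepsilon .
$$
\end{enumerate}
\end{lemma}

\begin{proof}
Let $H>1$. For $J\subset I$, put $\|y\|_J^2=\sum_{k\in J}y_k^2/\alpha_k$ and $y_J=\sum_{k\in J}y_k$. When $J$ has at least two elements, define
$$
\Psi_J(y)=\frac{\|\alpha\|_J^2}{\log H}\int_1^H\log\|y+r\alpha\|_J\diff r .
$$
In the coordinates $y_k/\sqrt{\alpha_k}$, the operator $\Delta$ is the Laplacian and $\|\cdot\|_J$ is the Euclidean norm in dimension at least $2$. Hence $\Delta\Psi_J\ge0$. The derivatives of orders $1$ to $3$ are bounded on the stated domain, since $y_k+r\alpha_k\ge\alpha_k/2$ there.

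For $k\in J$ and $y\ge0$,
$$
\partial_k\Psi_J(y)=\frac1{\log H}\int_1^H\frac{\|\alpha\|_J^2\,(r+y_k/\alpha_k)}{r^2\|\alpha\|_J^2+2ry_J+\|y\|_J^2}\diff r .
$$
The denominator is comparable to $(r+y_J)^2$. The integrand therefore differs from $1/(r+y_J)$ by at most $Ky_J/(r+y_J)^2$, whose integral is at most $K$. Thus, with $K$ independent of $H$,
\begin{equation}\label{gradient}
\big|\partial_k\Psi_J(y)-\omega(y_J)\big|\le\frac K{\log H},\qquad\text{where }\ \omega(r)=\frac1{\log H}\log\frac{H+r}{1+r}.
\end{equation}
The function $\omega$ is positive and decreasing, and $\omega(1)\ge1/2$. Set
$$
\Psi^0=2\|u\|_\infty\sum_{\#J\ge2}(1-\theta)^{1-\#J}\,\Psi_J .
$$

Let $y_i=0$ and $\mathcal D=\partial_i-\sum_{j\neq i}q_j\partial_j$. Let $J$ be a nonempty set which does not contain $i$, so that $y_{J\cup\{i\}}=y_J$. By \eqref{gradient}, up to errors $O(1/\log H)$,
$$
\mathcal D\Psi_{J\cup\{i\}}\ge(1-\theta)\,\omega(y_J)\qquad\text{and, if }\#J\ge2,\qquad \mathcal D\Psi_J\ge-\omega(y_J).
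$$
With the weights of $\Psi^0$, these two lower bounds cancel when $\#J\ge2$. Only the singletons $J=\{j\}$ remain, and
$$
\mathcal D\Psi^0\ge2\|u\|_\infty\sum_{j\ne i}\omega(y_j)-\frac K{\log H}.
$$
We fix $H$ so that the last term is at most $\varepsilon/2$ in absolute value, and we define
$$
\Psi(y)=\Psi^0(y)-\Psi^0(0)+\frac\varepsilon2\sum_j(e^{-y_j}-1).
$$
The operator $\mathcal D$ applied to the last sum is at least $-1$, so (ii) holds.

For this fixed $H$, $\nabla\Psi$ tends to $0$ as $\min_jy_j\to\infty$. Hence there is $r_0$ such that $\|\nabla\Psi\|_\infty\le\varepsilon$ when $\min_jy_j\ge r_0$. On the rest of the orthant, $\nabla\Psi$ is bounded and $\Delta\Psi\ge\frac\varepsilon2e^{-r_0}\min_j\alpha_j$. This proves (i).
\end{proof}

We fix $\varepsilon=\min\big(c_0/2,\ \kappa_0/(4K_0),\ \min_jw_j/4\big)$ and the corresponding function $\Psi$. For $\ell\ge a+1$, let
$$
F=\Phi+\psi(m),\qquad \psi(m)=\ell\,\Psi(m/\ell).
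$$

\begin{lemma}\label{drift}
There are constants $\kappa_1\le1\le K_1$ and $\ell_1$ such that the following holds for all $\ell\ge\max(\ell_1,a+1)$. The jumps of $F$ are bounded by $K_1$, and $|F-v\cdot Y|\le K_1|m|$. At every state with $Z+\eta\le\kappa_1\nu/\ell$,
\begin{equation}\label{driftF}
\Omega F\ge\kappa_1Z-K_1(\eta+\nu/\ell^2),
\end{equation}
and at least one of the following two properties holds:
\begin{enumerate}[(a)]
\item $\Omega F\ge\kappa_1\nu/\ell-K_1(\eta+\nu/\ell^2)$;
\item the jumps which decrease $F$ by at least $\kappa_1$ have total rate at least $\kappa_1\nu$.
\end{enumerate}
\end{lemma}

\begin{proof}
The first two assertions hold because $\nabla\Psi$ is bounded. Let $\nabla_j^\pm\psi$ be the change of $\psi$ when $m_j$ is replaced by $m_j\pm1$. For large $\ell$, this is defined even when $m_j=0$. With the derivatives of $\Psi$ taken at $m/\ell$,
$$
\nabla_j^\pm\psi=\pm\partial_j\Psi+O(1/\ell),\qquad \nabla_j^+\psi+\nabla_j^-\psi=\partial_j^2\Psi/\ell+O(1/\ell^2).
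$$
We choose $\ell_1$ so that the first error is at most $\varepsilon/2$. We have
$$
\Omega\psi=\sum_j\big(D_j\nabla_j^+\psi+\Lambda_j\nabla_j^-\psi\big)+\sum_ib_i\Big(-\nabla_i^-\psi+\sum_{j}q_{ij}\ind{m_j>a}\nabla_j^-\psi\Big).
$$

By Lemma~\ref{corrector}(ii), the coefficient of a nonzero $b_i$ is at least $\sum_{j\ne i}u_j\ind{m_j\le a}-2\varepsilon$. Adding the coefficient of $b_i$ in \eqref{driftPhi} gives a nonnegative quantity.

By \eqref{rates} and Lemma~\ref{corrector}(i), the first sum is at least
$$
\frac\nu\ell\Delta\Psi-K\frac\nu{\ell^2}-K_0(Z+\eta)(2\varepsilon+K_\varepsilon\Delta\Psi).
$$
If $\kappa_1\le1/(2K_0K_\varepsilon)$ and $Z+\eta\le\kappa_1\nu/\ell$, we thus obtain
$$
\Omega F\ge\frac{\kappa_0}2Z+\frac\nu{2\ell}\Delta\Psi-K(\eta+\nu/\ell^2).
$$
This gives \eqref{driftF}.

If $\|\nabla\Psi\|_\infty>2\varepsilon$, then $\Delta\Psi\ge\varepsilon/K_\varepsilon$, and (a) holds for small $\kappa_1$. Otherwise, any departure from a DC $j\in I$ changes $F$ by at most $-w_j+3\varepsilon\le-w_j/4$. By \eqref{rates}, $D_j\ge\nu\alpha_j/2$ for small $\kappa_1$, and (b) holds.
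\end{proof}

\subsection{Determination of the stationary regime}

We now return to the invariant distribution $\pi$ of the original network.

\begin{proposition}\label{congested}
Assume that $R>1$. There is a constant $\delta_0>0$ such that, if $\nu\ge K(a+1)^2$ and
\begin{equation}\label{load}
\Lambda_j=\mu_jC_j-\frac{\delta_0\,\nu}{a+1},\qquad j=1,\dots,d,
\end{equation}
then $\lambda\in[\lambda_-,\lambda_+]^d$, $\pi(Y\ne0)\ge3/4$ and $\Gamma\ge\kappa\nu/(a+1)$.
\end{proposition}

\begin{proof}
Let $\delta>0$ be a small constant, to be fixed below, and set
$$
\ell=(a+1)\max\Big(\ell_1,\frac7{\delta\kappa_1}\Big),\qquad L=\frac{\kappa_1\nu}{7\ell},\qquad \eta=\delta L,\qquad \beta=\frac{L^2}\nu .
$$
This $\eta$ has the form required in \eqref{load}, and $\nu/\ell^2\le\eta$. For small $\delta$, the load lies in $[\lambda_-,\lambda_+]^d$. Once $\delta$ is fixed, $\beta$ and $\eta^2/\nu$ are as large as we wish when $\nu/(a+1)^2$ is large. The constants in the three steps below do not depend on $\delta$.

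Let $\mathcal A=\{|m|\le L/K_1\}$. On $\mathcal A$ we have $|F-v\cdot Y|\le L$. On $\mathcal A\cap\{F<4L\}$ we have $Z+\eta\le7L$, so Lemma~\ref{drift} applies. We start the network with matrix $Q$ from a state in which $m_j\le L'=L/(2dK_1)$ for all $j\in I$.

\emph{Step 1: the network stays in $\mathcal A$.} For $m_j>L'$ and small $\delta$,
$$
\Omega(-m_j)\ge\mu_jm_j-\eta\ge\mu_jL'/2 .
$$
Lemma~\ref{barrier}, applied to the functions $2L'-m_j$, gives $\P(\tau_{\mathcal A}\le t)\le Kte^{-\kappa_2\beta}$.

\emph{Step 2: congestion persists.} On $\mathcal A\cap\{2L<F<4L\}$ we have $Z\ge L$. By \eqref{driftF}, $\Omega F\ge\kappa_1L-2K_1\eta\ge\kappa_1L/2$ there, for small $\delta$. We apply Lemma~\ref{barrier} to $F-2L$ and decrease $\kappa_2$ if necessary. From a state with $F\ge4L$, the probability of reaching $\{F\le2L\}$ by time $t\wedge\tau_{\mathcal A}$ is then at most $Kte^{-\kappa_2\beta}$.

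\emph{Step 3: congestion sets in.} Let $K_2=4(2K_1+1)/\kappa_1^3$ and $\xi=K_2\eta/\nu$. For small $\delta$ we have $\xi K_1\le1$. Since $e^r\ge1+r+r^2/4$ on $[-1,1]$,
$$
e^{-\xi F}\Omega e^{\xi F}\ge\xi\,\Omega F+\frac{\xi^2}4\sum_er_e(x)\big(F(x+e)-F(x)\big)^2 .
$$
Consider a state in $\mathcal A\cap\{F<4L\}$. In case (a) of Lemma~\ref{drift}, the right-hand side is at least $\xi(7L-2K_1\eta)\ge\xi\eta$ for small $\delta$. In case (b), it is at least $\xi(-2K_1\eta+\kappa_1^3\xi\nu/4)=\xi\eta$. Let $\tau$ be the hitting time of $\{F\ge4L\}$. Since $F\ge-L$ on $\mathcal A$ and $\xi\eta\ge1$, Dynkin's formula gives
$$
\E(\tau\wedge\tau_{\mathcal A})\le e^{\xi(5L+K_1)}\le3e^{5K_2\delta\beta}.
$$

We require $5K_2\delta\le\kappa_2/4$ and take $t=e^{\kappa_2\beta/2}$. We combine the three steps by Markov's inequality and the strong Markov property at $\tau$. With probability at least $1-Ke^{-\kappa_2\beta/4}$, the state at time $t$ lies in $\mathcal A\cap\{F>2L\}$, where $v\cdot Y\ge L$.

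Now start the networks with matrices $P$ and $Q$ from the same state, drawn from $\pi$. By Lemma~\ref{idle}, this state satisfies $m_j\le L'$ for all $j\in I$ with probability at least $1-K/\beta$. By Lemma~\ref{mono}, the original network has at least as many forwarded requests as the other one, at each DC, at time $t$. Its law at that time is $\pi$. Hence $\pi(v\cdot Y\ge L)\ge3/4$ for large $\beta$.

Finally, by \eqref{loss},
$$
\Gamma\ge\sum_{j=1}^d\big(\sigma_j\E_\pi(Y_j)-\eta\big)\ge(\kappa_3-d\delta)L,
$$
where $\kappa_3>0$ does not depend on $\delta$. It suffices to require also that $\delta\le\kappa_3/(2d)$.
\end{proof}

We can now state the two main results. Recall that their constants depend only on $d$, $P$, $\mu$, $\mu'$, $c$ and $\lambda_\pm$.

\begin{theorem}\label{thm1}
For all large enough $\nu$ and all $a\in\N$, the following holds.
\begin{enumerate}[(i)]
\item If $R<1$, then $\kappa\log\nu\le T(\nu,a)\le K\log\nu$.
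\item If $R=1$, then $T(\nu,a)\le K\nu\log^2\nu$.
\item If $R>1$, then
$$
\kappa\max\left(\log\nu,\ e^{\kappa\nu/(a+1)^2}\right)\le T(\nu,a)\le Ke^{K\nu/(a+1)^2}\log\nu .
$$
\end{enumerate}
\end{theorem}

\begin{proof}
The upper bounds are Propositions~\ref{subcrit} and~\ref{general}. The lower bound $\kappa\log\nu$ is in Corollary~\ref{low}, and it implies the exponential lower bound when $\nu/(a+1)^2$ is bounded. When $\nu/(a+1)^2$ is large, take the load \eqref{load} and start from the empty state. By Corollary~\ref{low}, for small $\kappa$ we have $Y(t)=0$ at time $t=e^{\kappa\nu/(a+1)^2}$ with probability at least $3/4$. Proposition~\ref{congested} gives $\pi(Y=0)\le1/4$, so $\tmix\ge t$.
\end{proof}

\begin{theorem}\label{thm2}
For all large enough $\nu$, all $a\in\N$ and all $\lambda\in[\lambda_-,\lambda_+]^d$, the following holds.
\begin{enumerate}[(i)]
\item For every value of $R$, $\Gamma\le\Gamma_0+K\big(\nu/(a+1)+\sqrt\nu\big)$.
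\item If $R<1$ and $\Lambda_j\le\mu_jC_j$ for all $j$, then $\Gamma\le K\sqrt\nu$.
\item If $R>1$, $\nu\ge K(a+1)^2$ and the load is given by \eqref{load}, then
$$
\Gamma\ge\frac{\kappa\nu}{a+1},\qquad\text{whereas}\qquad\Gamma_0\le K\sqrt\nu\,e^{-\kappa\nu/(a+1)^2}.
$$
Moreover, with probability at least $1-Ke^{-\kappa\nu/(a+1)^2}$, the initially empty network blocks no request before time $e^{\kappa\nu/(a+1)^2}$.
\end{enumerate}
\end{theorem}

\begin{proof}
In this proof the indices run over all the DCs. By \eqref{drifts} and Lemma~\ref{protect},
$$
\E_\pi(b_j)=\Lambda_j-\mu_j\E_\pi(X_j)\le(\Lambda_j-\mu_jC_j)^++K\big(\nu/(a+1)+\sqrt\nu\big).
$$
Since $\Gamma\le\sum_j\E_\pi(b_j)$ and $\Gamma_0\ge\sum_j(\Lambda_j-\mu_jC_j)^+$, assertion (i) follows.

Under the assumptions of (ii), Equation~\eqref{drifts} and Lemma~\ref{idle} give
$$
\E_\pi(b_j)=\mu_j\E_\pi(m_j)-\eta_j+\mu_j\E_\pi(Y_j)\le K\sqrt\nu+\frac{\mu_j}{\mu'_j}\sum_ip_{ij}\E_\pi(b_i).
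$$
The matrix $(p_{ij}\mu_j/\mu'_j)$ is similar to $M$. Iterating the inequality gives $\E_\pi(b_j)\le K\sqrt\nu$.

In (iii), the bound on $\Gamma$ is Proposition~\ref{congested}, and the last assertion is Corollary~\ref{low}. By Erlang's formula, the isolated DC $j$ has blocking probability $\P(\mathcal N=C_j)/\P(\mathcal N\le C_j)$, where $\mathcal N$ is Poisson with mean $C_j-\eta/\mu_j$ and $\eta=\delta_0\nu/(a+1)$. The denominator is bounded away from $0$. By Stirling's formula, the numerator is at most $K\nu^{-1/2}e^{-\kappa\eta^2/\nu}$.
\end{proof}

\section{Application to fog architectures}\label{examples}

When $R>1$, Theorem~\ref{thm1} shows that the worst mixing time is exponential in $\nu$ for every fixed threshold. It is polynomial in $\nu$ exactly when $a+1$ is at least of order $\sqrt{\nu/\log\nu}$, and it is of order $\log\nu$ for $a\ge\sqrt\nu$. Thus reserving a vanishing fraction of the servers is enough at all the loads considered. For $a+1\le\kappa\sqrt\nu$, Theorem~\ref{thm2} shows that the largest value of $\Gamma-\Gamma_0$ over these loads is exactly of order $\nu/(a+1)$. The value of $R$ is easily found in the usual architectures.

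\begin{enumerate}[i.]
\item \emph{Hierarchies.} If the forwarding graph has no directed cycle, then $R=0$. This covers the one-way policy of \cite{GT} and the offloading of edge DCs to a central one. The mixing time is $O(\log\nu)$ whatever the slowdown.

\item \emph{Mutual offloading.} For two DCs with $p_{12}=p_{21}=1$,
$$
R=\sqrt{\frac{\mu_1\mu_2}{\mu'_1\mu'_2}} .
$$
More generally, if $P$ is stochastic and irreducible, then $R>1$ as soon as $\mu'_j<\mu_j$ for one DC. Without any slowdown, \eqref{coupled} gives $\hat\Omega|n|\le-\mu_*|n|$, and $s$ is a pure death process once $n=0$. The mixing time is then $O(\log\nu)$. An arbitrarily small overhead thus turns a logarithmic worst mixing time into an exponential one, for every fixed $a$.

\item \emph{Rings.} In the ring of \cite{FGRT}, with identical service rates at all DCs and forwarding to each of the two neighbors with probability $p$, we have $R=2p\mu/\mu'$. On any graph, the local rule $\sum_jp_{ij}<\mu'_i/\mu_i$ ensures that $R<1$. Limiting the forwarding probability is therefore an alternative to a large reservation.
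\end{enumerate}

Theorem~\ref{thm1}(iii) and Theorem~\ref{thm2}(i) and (iii) remain valid when a blocked request tries a random ordered list of other DCs, with $P$ the matrix of first choices. Indeed, the coupling of Lemma~\ref{mono} still preserves the order, and arrivals still do not increase $|n|$. This gives the inequality $\hat\Omega|n|\le-\mu_*|n|+K|s|$ used in Proposition~\ref{general}. Lemma~\ref{protect} only uses that $f_j\le K\nu\ind{m_j>a}$. Finally, the network with lists dominates the single-attempt network with matrix $Q$ of Section~\ref{lower}.

The constants in the two exponents of Theorem~\ref{thm1}(iii) do not match, and we have not determined the exact order of $T(\nu,a)$ when $R=1$. Our proofs also use that the service rate of a forwarded request does not depend on its origin, since the order of Lemma~\ref{mono} relies on this assumption.

\end{document}
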